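# Tight Bounds on the Number of Orderings Needed for Pipelined Filter Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal solutions to the max-throughput and minimum-regret versions of pipelined filter ordering may have to mix as many orderings as there are filters. We determine how many orderings are needed, in the worst case, to come close to the optimum. For throughput, with independent filters of known selectivities, the answer is governed by the expected number $\mu$ of filters that a tuple fails to satisfy. We give an $O(n^2)$ algorithm that achieves a $1-\varepsilon$ fraction of the maximum throughput using $O(\mu+\log(1/\varepsilon))$ orderings, whatever the rate limits and the number $n$ of filters. Apart from the known bound of $n$, this is optimal up to a constant factor. We also show that, as $\mu\to\infty$, $k$ orderings always achieve a $(1-o(1))\min\{1,k/\mu\}$ fraction of the maximum, and that this is asymptotically sharp. For multiplicative regret, the worst-case number of orderings needed to come within a factor $1+\varepsilon$ of the optimum is $\log_2(1/\varepsilon)+O(1)$.

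## 1 Introduction

In pipelined filter ordering, each tuple of a relation is passed from operator to operator until it fails a filter or has satisfied all $n$ of them. Condon, Deshpande, Hellerstein and Wu [3] studied two versions of the problem in which it pays to use several orderings. They emphasized *sparse* solutions, having at most $n$ orderings, because these are easier to use in a query processor. They also showed that the best single ordering is within a factor $n$ of optimal for throughput, and within a factor 2 for regret.

We ask what happens between one ordering and $n$. How many orderings must be kept if a small loss is acceptable? In both problems the answer can be bounded without reference to $n$, and its dependence on the accuracy is only logarithmic.

• **Problem 1: Maximum throughput.** Operator $O_i$ passes a tuple with known probability $p_i\in(0,1)$, independently of the other operators. Its expected load may not exceed $r_i$ tuples per unit time. Let $F^*$ be the maximum throughput, and let $F_k$ be the maximum achievable with at most $k$ orderings. The relevant parameter is

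$$\mu=\sum_{i=1}^n(1-p_i),$$

the expected number of filters that a tuple would fail if all were applied to it.

Our main result is an algorithm that achieves throughput $(1-\varepsilon)F^*$ with $O(\mu+\log(1/\varepsilon))$ orderings (Theorem 3.1). The two terms add, so beyond the first $O(\mu)$ orderings, a constant number of further orderings halves the guaranteed loss. Both terms are necessary. Over instances with at most $n$ operators and $\mu\le M$, where $1\le M\le n$ and $\varepsilon\le1/2$, the worst-case number of orderings is

$$\Theta\big(\min\{n,\;M+\log(1/\varepsilon)\}\big)$$

(Theorem 3.3).

For large $\mu$ we also find the leading constant. Every instance with $\mu\geq1$ satisfies

$$F_k\ge\big(1-O(\mu^{-1/10})\big)\min\{1,k/\mu\}\,F^*,$$

whereas for any selectivities, equal rate limits give $F_k\le(k/\mu)F^*$ (Theorem 3.2). Thus for fixed $\varepsilon$, the worst-case number of orderings is $(1-\varepsilon+o(1))\mu$ as $\mu\to\infty$.

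• **Problem 2: Multiplicative regret.** Operators have positive costs, and an adversary chooses the one that eliminates the tuple. Regret is the cost paid, divided by the cost of that operator. We show that $k$ orderings come within a factor $2^k/(2^k-1)$ of the optimal expected regret, and that in some instances they do not come within a factor $1+2^{-k-6}$ (Theorem 4.1). For $k=1$ the upper bound is the factor 2 of [3].

All of these are worst-case bounds. We do not compute the best $k$ orderings for a given instance. We also leave open whether $\mu+O(\log(1/\varepsilon))$ orderings always suffice for Problem 1.

Section 2 discusses related work. Section 3.1 presents the main algorithm, Section 3.2 the sharp dependence on $\mu$, and Section 3.3 the lower bound. Section 4 treats regret.

## 2 Related work

Kodialam [8] first solved the max-throughput problem, using at most $n$ orderings. Condon et al. [3] reduced the running time to $O(n^2)$, and we start from the output of their first algorithm. Deshpande and Hellerstein [4] obtained sparse solutions under tree-structured precedence constraints. Hellerstein and Lidbetter [5] placed both of our problems in a class of games on polymatroids, whose optimal strategies mix at most $n$ orderings. Keeping the $k$ largest routes of a sparse solution gives $F_k\ge(k/n)F^*$, which is the best earlier guarantee we know for general $k$. The corresponding question for network flows is the $k$-splittable flow problem [2].

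General results on small supports do not give our bounds. Lipton and Young [9] use $O(\varepsilon^{-2}\log n)$ pure strategies to obtain additive error $\varepsilon$ when payoffs lie in $[0,1]$. Hellerstein, Lidbetter and Pirutinsky [6] obtain relative error $\varepsilon$ with $O(\varepsilon^{-2}n\log n)$ strategies, and show that general games require a support linear in $n$.

The regret problem is also the problem of expanding search on a star [1]. Its achievable cost vectors form the single machine scheduling polytope. Hoeksma, Manthey and Uetz [7] decompose any point of this polytope into $n$ vertices. Our upper bound for regret is a short consequence of their barycentric subdivision of the polytope.

There are continuous analogues in the theory of mixability. Wang and Wang [12] determine when $k$ random variables with a common monotone density can be coupled to have constant sum. This corresponds to our problem with equal rate limits and infinitely many weak filters, and Lemma 3.6 below is a discrete counterpart. Mao, Wang and Wang [10] characterize the possible sums of three or more uniform variables. These results concern atomless distributions, so they do not address the subset-sum obstruction that produces our $\log(1/\varepsilon)$ term.

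## 3 The max-throughput problem

Number the operators so that $r_1\ge\dots\ge r_n>0$, which reverses the numbering in [3]. Let $q_i=1-p_i$. For a set $S$ of operators, let $P(S)=\prod_{i\in S}p_i$ and $\mu(S)=\sum_{i\in S}q_i$. We will use the elementary inequalities

$$\frac{\mu(S)}{1+\mu(S)}\le 1-P(S)\le\mu(S)\le\ln\frac1{P(S)}.\tag{1}$$

A *route* is an ordering $\pi$ together with a flow $f>0$. It puts load $f\,g(\pi,i)$ on $O_i$, where $g(\pi,i)$ is the product of the selectivities preceding $i$ in $\pi$. A *routing* is a finite list of routes, and its throughput is their total flow. It is *feasible* if the total load on each $O_i$ is at most $r_i$. To *cut* a route is to replace it by two copies that share its flow.

We use two results from [3].

**Fact 1** ([3], Lemmas 3.4, 3.6 and 3.7). *We have*

$$F^*=\min_{Q\ne\emptyset}\frac{\sum_{i\in Q}q_ir_i}{P(\bar Q)\,(1-P(Q))},$$

*and the minimum is attained by a set of the form $Q=\{j,\dots,n\}$. If all rate limits equal $r$, then $F^*=r\mu/(1-\prod_ip_i)$.*

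Let $T$ be a binary tree whose leaves are $1,\dots,n$ from left to right, and let $S_v$ be the set of leaves below node $v$. A route *follows* $T$ if its ordering is obtained by making a choice at each internal node: *straight* (the left subtree comes first) or *crossed* (the right subtree comes first).

**Fact 2** ([3], Algorithm 1 and Theorem 3.1). *In time $O(n^2)$ one can find a tree $T$ and numbers $\tau_v\in[0,F^*]$, with $\tau_u\le\tau_v$ whenever $u$ is a child of $v$, for which the following routing is optimal. Identify the flow with the interval $[0,F^*)$, and let the flow at position $t$ be straight at $v$ exactly when $t<\tau_v$. This routing uses at most $n$ orderings.*

To see that this restates the cited algorithm, recall that it pushes flow in decreasing order of rate limits and repeatedly merges two adjacent mega-operators, exchanging their order as it does so. Each merge is a node $v$, and $\tau_v$ is the flow pushed before that merge. Any mega-operators remaining at the end are joined by nodes with $\tau_v=F^*$. For leaves we set $\tau_v=0$.

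### 3.1 An algorithm using $O(\mu+\log(1/\varepsilon))$ orderings

#### 3.1.1 Introduction to the algorithm

Consider a route that follows $T$. Its *weight* at $v$ is the flow with which it enters $S_v$, divided by the product of the $p_i$ with $i<\min S_v$. Weight at the root equals flow. Suppose $v$ has left child $u$ and right child $u'$. Then:

- A route that is straight at $v$ has the same weight at $v$, $u$ and $u'$.
- A route that is crossed at $v$ has its weight multiplied by $P(S_{u'})$ at $u$, and by $1/P(S_u)$ at $u'$.

A routing *meets* $v$ if the routes that are straight at $v$ have total weight $\tau_v$ there.

**Lemma 3.1** *A routing of throughput $F^*$ that follows $T$ and meets every internal node is feasible.*

**Proof.** In the routing of Fact 2, flow that is straight at $v$ is straight at every ancestor of $v$, so its weight equals its flow. That routing therefore meets every internal node. The total weight at a child of $v$ is determined by the total weight at $v$ and the straight weight at $v$. By induction, the two routings have the same total weight at every leaf, and hence the same loads. □

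We must therefore solve one subset-sum problem at each node. We set aside an $\varepsilon$ fraction of the flow as *fluid*. Fluid routes can be cut without charge, because we discard them at the end. The remaining routes are *solid*. If their weights grow slowly enough, every target can be hit exactly.

**Lemma 3.2** *Suppose $w_j\le\phi+w_1+\dots+w_{j-1}$ for $j=1,\dots,m$, all numbers being non-negative. Then every number between $0$ and $\phi+\sum_jw_j$ is the sum of a subset of the $w_j$ and a number in $[0,\phi]$.*

**Proof.** Take $w_m$ if it does not exceed the target, and apply induction to what remains. □

At the root, $O(\log(1/\varepsilon))$ solid routes with geometrically increasing weights satisfy this condition. The difficulty is that the choices at one node distort the weights below it, and the distortion can build up to a factor exponential in $\mu$. We control it by keeping routes in pairs. One route of a pair is available for the subset-sum problem, while the other corrects earlier distortion. Only $O(\mu)$ cuts of solid routes will be needed in the whole tree.

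#### 3.1.2 Example

Take the instance of [3] with rate limits $3,2,1$ and selectivities $1/2,1/4,1/2$. The tree joins leaves 1 and 2 at a node $v$, and joins $v$ and leaf 3 at the root. Here $F^*=392/105$, $\tau_{\rm root}=328/105$ and $\tau_v=300/105$.

Send $64/105$ units along $(3,1,2)$. This route is crossed at the root and straight at $v$, where it has weight $32/105$. We meet $v$ by sending $268/105$ units along $(1,2,3)$, and then meet the root by sending $60/105$ units along $(2,1,3)$. The loads are $3,2,1$, as Lemma 3.1 predicts, although this is not the routing of Fact 2.

#### 3.1.3 Algorithm description

Scale the rate limits so that $F^*=1$. We make choices from the root downward. When a route is cut, both pieces inherit all choices made so far. Call a node $u$ *light* if $P(S_u)\ge2/3$. The next lemma lets us finish certain subtrees at once.

**Lemma 3.3** *Suppose all choices above $u$ have been made. Consider some fluid routes of total weight $\phi$ at $u$, and $m$ solid routes of weights $w_1,\dots,w_m$ at $u$, with $\phi+\sum_jw_j\ge\tau_u$. Suppose that either $m=0$, or $u$ is light and $w_j\le\frac23(\phi+w_1+\dots+w_{j-1})$ for all $j$. Then all internal nodes in the subtree of $u$ can be met without cutting a solid route.*

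**Proof.** Cross all other routes throughout the subtree, and work downward. At any node $v$ of the subtree, the given routes have total weight at least $\tau_v$. Indeed, if $v\ne u$, those that were straight at its parent kept their weight, and the parent's target is at least $\tau_v$.

If $m=0$, this suffices. Otherwise, note that between $u$ and $v$ the weights of any two routes change by factors whose ratio is at most $1/P(S_u)\le3/2$. So Lemma 3.2 applies at $v$. □

The solid routes are grouped into a sequence of *rungs*. Each rung has four routes, arranged in two pairs. A *ladder* at $v$ consists of a set of fluid routes of total weight $\phi>0$ at $v$, the first $m$ rungs for some $m\geq0$, and positive *nominal weights* $s_1,\dots,s_m$. Write $Z_j=\phi+s_1+\dots+s_j$, and call $s_j/Z_{j-1}$ the *slope* of rung $j$. We require:

- **(L1)** The routes of the ladder have total weight at least $\tau_v$ at $v$.
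- **(L2)** If the routes of a pair in rung $j$ have weights $s_je^d$ and $s_je^{d'}$ at $v$, then $|d|+|d'|\le\ln2$. We call $d$ and $d'$ their *deviations*.
- **(L3)** Every slope is at most $1/16$.

By (L2), each route of rung $j$ has weight between $s_j/2$ and $2s_j$.

The algorithm maintains a set of *active* nodes, with disjoint subtrees, each having a ladder. To *divide* a rung, we cut its four routes in a common ratio, obtaining two consecutive rungs. We divide its nominal weight in that ratio in *every* active ladder that contains it. This preserves (L1)–(L3) and leaves the slopes of all other rungs unchanged. To *halve* a rung is to divide it equally. Each half then has at most half the former slope.

Initially only the root is active, and there is one fluid route, of flow $\varepsilon$. Put

$$Z_j=\min\{\varepsilon(67/64)^j,\ \varepsilon+(1-\varepsilon)/4\},$$

stopping when the second value is reached. Give each route of rung $j$ the flow $s_j=Z_j-Z_{j-1}$. The total flow is 1, the slopes are at most $3/64$, and there are at most $\lceil22\ln(1/\varepsilon)\rceil$ rungs.

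While there is an active node $v$, we deactivate it and apply one of three cases.

**Case 0: $\tau_v\le\phi$.** Finish the subtree of $v$ by Lemma 3.3, using only the fluid.

**Case 1: $\tau_v>\phi$, and neither child is light.** Divide at most one rung so that the fluid and the first few rungs have total weight exactly $\tau_v$. If a rung was divided, halve both of the resulting rungs. Make this initial part of the ladder straight at $v$, and cross all other routes. Both children become active, each with this initial part as its ladder.

**Case 2: $\tau_v>\phi$, and some child $u$ is light.** Let $u'$ be the other child. Crossing a route at $v$ multiplies its weight at $u'$ by $e^\theta$, where $|\theta|=\ln(1/P(S_u))\le\ln(3/2)$.

In each pair, designate a route whose deviation $d$ has the larger absolute value as *steered*, and the other as *free*. The *prescribed choice* for the steered route is to cross if $d\theta<0$, and to go straight otherwise. For $0\le\ell\le t\le m$, *plan* $(\ell,t)$ is as follows.

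- Half of the ladder's fluid, by weight, is straight. The other half is left open.
- In each of rungs $1,\dots,\ell$, the steered routes take their prescribed choices. The free route of the second pair is straight, and the free route of the first pair is left open.
- All routes of rungs $\ell+1,\dots,t$ are straight.
- All other routes are crossed.

Select a plan, and choices for its open routes, that meet $v$. Finish the subtree of $u$ by applying Lemma 3.3 to the straight routes.

Next make $u'$ active. Its ladder consists of all the fluid of the ladder at $v$, together with rungs $1,\dots,t$. The nominal weights are $s_je^{\theta/2}$ for $j\le\ell$, and $s_j$ for $j>\ell$. Finally, *repair* this ladder by halving every rung whose slope in it exceeds $1/16$.

When no active node remains, output the solid routes.

#### 3.1.4 Correctness

Cases 0 and 1 clearly meet the nodes they handle and preserve (L1)–(L3).

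**Lemma 3.4** *Case 2 can be carried out, and it produces a ladder at $u'$. In every active ladder containing it, a rung created by the repair has slope at most $3/64$.*

**Proof.** We first show that $v$ can be met. Let $B_\ell$ be the total open weight in plan $(\ell,t)$. Then $B_\ell\ge Z_\ell/2$. The total weight of rung $j$ is at most

$$8s_j\le Z_{j-1}/2\le B_{j-1}.\tag{2}$$

By Lemma 3.2, the straight weights attainable under plan $(\ell,t)$ form an interval of length $B_\ell$. Consider the sequence of plans

$$(0,0),(1,1),\dots,(m,m),(m-1,m),\dots,(0,m).$$

Two consecutive plans differ only in their treatment of one rung $j$. By (2), the left endpoints of their intervals differ by at most $B_{j-1}$. Both intervals have length at least $B_{j-1}$, so they intersect. The first interval contains $\phi$, and the last contains the total weight of the ladder. By (L1), some interval contains $\tau_v$.

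Next consider $u$. The straight routes keep their total weight $\tau_v\ge\tau_u$. They include at least half of the fluid, and at least one route from each of rungs $1,\dots,t$. List them by rung, with the fluid first. A straight route in rung $j$ has weight at most $2s_j\le Z_{j-1}/8$, and is preceded by weight at least $Z_{j-1}/2$. Hence Lemma 3.3 applies.

Now consider $u'$. Its ladder contains every straight route, which gives (L1). Deviations in rungs above $\ell$ do not change. In the other rungs, a deviation changes by $\theta/2$ if the route is crossed, and by $-\theta/2$ if it is straight. So the steered deviation $d$ acquires absolute value $\big||d|-|\theta|/2\big|$.

If $|d|\ge|\theta|/2$, then the sum in (L2) does not increase. Otherwise both deviations were smaller than $|\theta|/2$ in absolute value, and the new sum is at most $\frac32|\theta|\le\frac32\ln\frac32<\ln2$. This proves (L2).

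Finally, $\phi$ and each $s_j$ have been multiplied by numbers between $1$ and $e^\theta$. Slopes are therefore at most $\frac32\cdot\frac1{16}$ before the repair, and a halved rung has slope at most $3/64$. This gives (L3). In any other active ladder, a halved rung has slope at most $1/32$. □

**Lemma 3.5** *The algorithm performs at most $111\mu$ divisions.*

**Proof.** The nodes that are not light form a subtree of $T$, possibly empty. The leaves $v$ of this subtree have disjoint sets $S_v$, each with $\mu(S_v)>1/3$ by (1). So at most $3\mu$ nodes have two children that are not light, and Case 1 accounts for at most $9\mu$ divisions.

It remains to count the repairs. Define the *height* of a rung to be the maximum of $\ln(1+\text{slope})$ over the active ladders that contain it, or 0 if there are none. A rung is created with height at most $\ln(67/64)$; here we ignore the intermediate rungs of Case 1, which are halved immediately. A rung is halved in a repair only when its height exceeds $\ln(68/64)$, and it then ceases to exist. Each such halving therefore uses up a height increase of at least $\ln(68/67)\ge1/68$.

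Heights increase only in Case 2, when the ladder at $v$ is replaced by the one at $u'$. We claim that the increases in one such step total at most $|\theta|$.

For rung $j$ we have $\ln(1+\text{slope})=\ln(Z_j/Z_{j-1})$. Suppose $\phi,s_1,\dots,s_i$ are multiplied by a common factor $c$, giving new partial sums $Z'_j$. The slopes of rungs $1,\dots,i$ do not change. If $c\ge1$, no slope increases. If $c<1$, the slopes of rungs $i+1,\dots,t$ all increase, and the increases in $\ln(1+\text{slope})$ sum to

$$\ln\frac{Z'_t}{Z'_i}-\ln\frac{Z_t}{Z_i}\le\ln\frac1c.$$

The passage from $v$ to $u'$ consists of two such operations. The first has $i=\ell$ and $c=e^{\theta/2}$, and the second has $i=0$ and $|\ln c|\le|\theta|/2$. The claim follows.

The light subtrees finished in Case 2 are disjoint. Each of their operators has $p_i\ge2/3$, and so $\ln(1/p_i)\le q_i/p_i\le\frac32q_i$. The values $|\theta|$ thus sum to at most $\frac32\mu$, and the repairs account for at most $102\mu$ divisions. □

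**Theorem 3.1** *For every instance and every $0<\varepsilon<1$, there is a feasible routing of throughput at least $(1-\varepsilon)F^*$ that uses at most*

$$\min\{n,\ 444\mu+88\ln(1/\varepsilon)+4\}$$

*orderings. It can be found in time $O(n^2)$, counting arithmetic operations and square roots at unit cost.*

**Proof.** The solid and fluid routes together meet every internal node, so they are feasible by Lemma 3.1. The solid routes alone are therefore feasible, and their flow is $(1-\varepsilon)F^*$. By Lemma 3.5, they number at most $4(\lceil22\ln(1/\varepsilon)\rceil+111\mu)$.

If the number of solid routes ever exceeds $n$, we stop and output the routing of Fact 2 instead. Fluid need only be represented by its total weight at each node. Each node and each division then takes time $O(n)$. □

### 3.2 The sharp dependence on $\mu$

We now show that, for large $\mu$, about $\mu$ orderings achieve almost all of the throughput. We begin with equal rate limits.

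**Lemma 3.6** *Let $0<\varepsilon\le1/2$. If all rate limits are equal, then throughput $(1-\varepsilon)F^*$ can be achieved with $\mu+O(\varepsilon^{-1}\log(1/\varepsilon))$ routes.*

**Proof.** Let the rate limits be 1, so that $F^*\le1+\mu$ by Fact 1 and (1). If $\mu=O(\varepsilon^{-1}\log(1/\varepsilon))$, apply Theorem 3.1. We may therefore assume that $\ln(2\mu/\varepsilon)+3\le\varepsilon\mu/2$. Put

$$z_0=\frac{\varepsilon}{2\mu},\qquad k=\lfloor\mu-\ln(1/z_0)\rfloor-1.$$

Then $k\ge(1-\varepsilon/2)(1+\mu)$.

Let $H$ consist of $k$ operators with the largest values $q_i$. Start a partial route of flow 1 at each of them, so that they are saturated. The *output* of a partial route is the flow that survives it. While the largest output $z$ is at least $z_0$, extend a route with that output by an operator that is not yet on it and has residual capacity at least $z$.

Suppose that at some step there is no such operator. Let $b_i$ be the residual capacities and $z_1,\dots,z_k$ the outputs. The set $V$ of operators on the chosen route has $\mu(V)\le\ln(1/z)$ by (1). We have $b_i=0$ on $H$, $b_i\le1$ on $V$, and $b_i<z$ elsewhere. Hence

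$$\sum_iq_ib_i\le z(\mu-\mu(H))+(1-z)\ln(1/z).\tag{3}$$

The largest output never increases, so every route entered its last operator with flow at least $z$. That operator is either the route's first operator or lies outside $H$. In both cases its selectivity is at least that of the first operator. Thus $\sum_jz_j\ge z(k-\mu(H))$.

The total flow eliminated so far is $\sum_iq_i(1-b_i)=k-\sum_jz_j$. Therefore

$$\sum_iq_ib_i\ge\mu-k+z(k-\mu(H)).\tag{4}$$

Since $z<1$, (3) and (4) give $\mu-k\le\ln(1/z)\le\ln(1/z_0)$. This contradicts the choice of $k$.

So the process ends with all outputs below $z_0$. Complete the routes arbitrarily, which adds at most $kz_0\le\varepsilon/2$ to any load. After scaling down by $1+\varepsilon/2$, the routing is feasible and has throughput at least $(1-\varepsilon)(1+\mu)$. □

To reduce the general case to this one, we split the operators into segments that can be routed separately.

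**Lemma 3.7** *Let $0<I\le F^*$ and $0<\varepsilon\le1/2$. The operators can be partitioned into consecutive segments $S_1,S_2,\dots$ such that, with $I_j=I\cdot P(S_1\cup\dots\cup S_{j-1})$:*

*(a) the instance formed by $S_j$ alone has maximum throughput at least $(1-\varepsilon)I_j$;*

*(b) every rate limit in $S_j$ is at least $\varepsilon I_j/(1+\mu)$.*

**Proof.** It suffices to construct $S_1$, since by Fact 1 the remaining operators have maximum throughput at least $I\cdot P(S_1)$. Let $S_1=\{1,\dots,a\}$ be the shortest non-empty prefix $S$ satisfying

$$\sum_{i\in S}q_ir_i\ge(1-\varepsilon)I(1-P(S)).$$

The set of all operators satisfies this by Fact 1. Every shorter prefix $S'$, including the empty one, satisfies the reverse weak inequality. Subtracting, we find that $Q=S_1\setminus S'$ satisfies

$$\sum_{i\in Q}q_ir_i\ge(1-\varepsilon)I\,P(S')(1-P(Q)).$$

By Fact 1, this proves (a).

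For (b), take $S'=\{1,\dots,a-1\}$ and $Y=\{a,\dots,n\}$. Then

$$r_a\mu(Y)\ge\sum_{i\in Y}q_ir_i\ge I(1-P(S')P(Y))-(1-\varepsilon)I(1-P(S'))\ge\varepsilon I(1-P(Y)).$$

Now apply (1). □

**Lemma 3.8** *For $0<I\le F^*$ and any integer $N\ge1$, there are $N$ routes, each of flow $I/N$, that put load at most $r_i+\mu I/N$ on each $O_i$.*

**Proof.** Scale the routing of Fact 2 to throughput $I$. Let $X_v$ be its flow entering $S_v$, and let $\alpha_v$ be the fraction of this flow that is straight at $v$.

We make choices for our $N$ routes from the root downward. Let $Y_v$ be their flow entering $S_v$. Each route contributes at most $I/N$, so we can make the straight part of this flow differ from $\alpha_vY_v$ by at most $I/N$.

Let $u$ be a child of $v$, with sibling $u'$, and write $X_u=\kappa X_v$, where $\kappa\le1$. Then $|Y_u-\kappa Y_v|\le(1-P(S_{u'}))I/N$. By (1),

$$|Y_u-X_u|\le|Y_v-X_v|+\mu(S_{u'})I/N.$$

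The siblings along a path from the root have disjoint leaf sets, so the error at a leaf is at most $\mu I/N$. □

We combine routings by the device of [3, Section 3.5]. Suppose the operators of $S$ are consecutive on every route, and the total flow entering $S$ is $I$. Given a routing of $S$ alone, with $b$ routes and throughput $I$, we can *install* it at a cost of at most $b-1$ cuts. Lay the flows entering $S$ end to end along $[0,I]$, do the same for the $b$ routes, and take the common refinement. Loads outside $S$ do not change.

**Theorem 3.2** *There is an absolute constant $C$ such that, for every instance with $\mu\geq1$ and every $k\ge1$,*

$$F_k\ge(1-C\mu^{-1/10})\min\{1,k/\mu\}\,F^*.$$

*For any selectivities, equal rate limits give $F_k\le(k/\mu)F^*$.*

**Proof.** If all rate limits equal $r$, then each ordering carries flow at most $r$, while $F^*\ge r\mu$. This proves the second statement.

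For the first, let $F^*=1$ and $\varepsilon=\mu^{-1/10}$. We may assume $\varepsilon\le1/2$. It suffices to achieve throughput $(1-\varepsilon)^3$ with $(1+O(\varepsilon))\mu$ routes, since we can then keep the $k$ largest.

Apply Lemma 3.7 with $I=1$. All routes will visit the segments in order, so the flow entering $S_j$ will be $(1-\varepsilon)^3I_j$. Call $S_j$ *large* if $\mu(S_j)>\mu^{1/3}$, and *small* otherwise. There are at most $\mu^{2/3}$ large segments.

*Small segments.* Apply Lemma 3.7 again to each small $S_j$, with $I=(1-\varepsilon)I_j$. Each resulting subsegment $S$ has an associated value $I_S$. Its maximum throughput is at least $(1-\varepsilon)I_S$, and its rate limits are at least $\varepsilon I_S/(1+\mu^{1/3})$. When the subsegments are visited in order, the flow entering $S$ is $(1-\varepsilon)^2I_S$.

Let $N=\lceil\mu^{1/3}(1+\mu^{1/3})/\varepsilon^2\rceil$. Lemma 3.8 gives $N$ equal routes through $S$, with throughput $(1-\varepsilon)I_S$ and loads at most $(1+\varepsilon)r_i$. Scaling by $1-\varepsilon$ makes them feasible, with exactly the required throughput.

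Because the flows are equal, the same $N$ routes can serve all subsegments. The $i$th route uses the $i$th ordering of every subsegment and, for now, an arbitrary ordering of each large segment.

*Large segments.* In a large segment $S_j$, lower any rate limit exceeding $I_j$ to $I_j$. Then round every rate limit down to the form $I_j(1-\varepsilon)^a$, with $a$ an integer. The maximum throughput remains at least $(1-\varepsilon)^2I_j$. By Lemma 3.7(b), the operators fall into $O(\varepsilon^{-1}\log\mu)$ classes of equal rate limit.

Replace each class $E$ by a mega-operator of selectivity $P(E)$. If the common rate limit in $E$ is $r$, give the mega-operator rate limit $r\mu(E)/(1-P(E))$, which is the maximum throughput of $E$. For this new instance, the formula of Fact 1 is the old formula restricted to unions of classes. Its maximum throughput is therefore at least $(1-\varepsilon)^2I_j$.

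By Fact 2, it has a routing of throughput $(1-\varepsilon)^3I_j$, with no more routes than classes, in which each class receives at most $1-\varepsilon$ times its maximum throughput. Install this routing. Then install in each class the routing of Lemma 3.6, scaled down as necessary.

The result is feasible. The number of routes is at most

$$N+\sum_E\Big(\mu(E)+O\big(\varepsilon^{-1}\log(1/\varepsilon)\big)\Big)\le\mu+O\big(\mu^{2/3}\varepsilon^{-2}\log^2\mu\big).$$

The last term is $O(\mu^{13/15}\log^2\mu)=O(\varepsilon\mu)$. □

### 3.3 A matching lower bound

The logarithmic term arises because $k$ flows have only $2^k$ subset sums. We state the next lemma with two choices of parameters, the second of which is used in Section 4.

**Lemma 3.9** *Let $k\ge1$, and let $(m,\eta)$ be either $(2k,\,2^{-2k-6})$ or $(k(k+5),\,2^{-k-3})$. There exist $\alpha_1,\dots,\alpha_m\in[0,1]$ such that, for every probability vector $(w_1,\dots,w_k)$, some $\alpha_j$ differs by more than $\eta$ from every subset sum of the $w_i$.*

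**Proof.** Round each $w_i$ down to a multiple of $\eta/k$. This changes each subset sum by at most $\eta$. The number of rounded vectors is at most

$$\binom{k/\eta+k}{k}\le(3/\eta)^k.$$

For each rounded vector, the numbers within $2\eta$ of a subset sum have measure at most $4\eta2^k$. So the vectors $\alpha$ that fail the lemma lie in a set of volume at most $(3/\eta)^k(4\eta2^k)^m$. For both choices of parameters, this equals $(3/4)^k<1$. □

**Lemma 3.10** *For every $k\geq1$ there is an instance with $n=4k$ and $\mu=1$ in which $F_k<(1-2^{-5k-17})F^*$.*

**Proof.** Take $m=2k$ and $\alpha_1,\dots,\alpha_m$ from Lemma 3.9. Use $2m$ operators, each of selectivity $p=1-q$, where $q=1/(2m)$. Note that $p^{2m-1}>1/3$. For $j=1,\dots,m$, pair $j$ consists of $O_{2j-1}$ and $O_{2j}$, with rate limits

$$r_{2j-1}=p^{2j-2}(p+q\alpha_j),\qquad r_{2j}=p^{2j-2}(p+q(1-\alpha_j)).$$

(This numbering need not be sorted within a pair.) Call an ordering *regular* if it visits the pairs in order. Send one unit of flow along regular orderings, with $O_{2j-1}$ preceding $O_{2j}$ in a fraction $\alpha_j$ of it. This saturates all operators, so $F^*\ge1$.

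Let $\varepsilon=2^{-5k-17}$, and suppose $k$ routes achieve throughput at least $1-\varepsilon$. Rescale them to throughput 1. Each load is then at most $r_i+2\varepsilon$.

Let $Q$ be the union of pairs $j,\dots,m$. The sum $\sum_{i\in Q}g(\pi,i)$ equals $\sum_{i\in Q}r_i$ if $Q$ comes last in $\pi$. Otherwise it is larger by at least $q/3$. The flow on orderings in which $Q$ is not last is therefore at most $4m\varepsilon/(q/3)=24m^2\varepsilon$. Summing over $j$, the flow $\beta$ on irregular orderings is at most $24m^3\varepsilon$.

Let $\sigma_j$ be the flow on regular orderings in which $O_{2j-1}$ precedes $O_{2j}$. The load on $O_{2j-1}$ is at least $p^{2j-2}(p+q\sigma_j-\beta)$, so

$$q(\sigma_j-\alpha_j)\le\beta+6\varepsilon.$$

The same argument for $O_{2j}$ gives $q(\alpha_j-\sigma_j-\beta)\le\beta+6\varepsilon$. Using $k^4\le2^{3k}$, we obtain, for every $j$,

$$|\sigma_j-\alpha_j|\le\beta+2m(\beta+6\varepsilon)\le84m^4\varepsilon\le2^{-2k-6}.$$

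Each $\sigma_j$ is a subset sum of the $k$ flows, so this contradicts Lemma 3.9. □

**Theorem 3.3** *Let $1\le M\le n$ and $0<\varepsilon\le1/2$. Let $K$ be the least $k$ such that $F_k\ge(1-\varepsilon)F^*$ for all instances with at most $n$ operators and $\mu\le M$. Then*

$$K=\Theta\big(\min\{n,\ M+\log(1/\varepsilon)\}\big).$$

**Proof.** The upper bound is Theorem 3.1. Equal rate limits with $q_i=M/(2n)$ give $K\ge M/4$, by Theorem 3.2. Lemma 3.10 gives $K>k$ whenever $4k\le n$ and $\varepsilon\le2^{-5k-17}$. These two bounds, together with $K\geq1$, give the lower bound. □

## 4 The multiplicative regret problem

An instance consists of costs $c_1,\dots,c_n>0$. Let $h(\pi,i)$ be the total cost of $O_i$ and the operators preceding it in $\pi$. A strategy is a distribution on orderings, and its regret is $\max_i\mathbb E[h(\pi,i)]/c_i$. Let $V^*$ be the minimum regret, and let $V_k$ be the minimum over strategies that use at most $k$ orderings.

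Put $y^\pi_i=h(\pi,i)-c_i/2$, and let $\mathcal P$ be the convex hull of the vectors $y^\pi$. For any set $A$ of operators, expanding the sum gives

$$\sum_{i\in A}c_iy^\pi_i=\frac12\Big(\sum_{i\in A}c_i\Big)^2+\sum_{\substack{i\in A,\ l\notin A\\ l\text{ precedes }i}}c_ic_l.\tag{5}$$

The next lemma follows from the subdivision of $\mathcal P$ in [7]. We include a proof for completeness.

**Lemma 4.1** *If $y\in\mathcal P$, and $\pi$ lists the operators in non-decreasing order of $y_i$, then $2y-y^\pi\in\mathcal P$.*

**Proof.** Assume $\pi=(1,\dots,n)$, and let $C_j=c_1+\dots+c_j$. By (5), $y$ lies in the bounded polytope $R$ defined by $\sum_{i\le n}c_iy_i=C_n^2/2$ and the constraints

$$y_j\le y_{j+1},\qquad\sum_{i\le j}c_iy_i\ge C_j^2/2\qquad(1\le j<n).$$

If the second constraint is tight for $j$, then $y_j\le C_j-c_j/2$ and $y_{j+1}\ge C_j+c_{j+1}/2$, so the first is not tight. A vertex of $R$ has at least $n-1$ tight inequalities, and hence exactly one for each $j$.

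A vertex therefore partitions the operators into intervals, and takes the value $(C_a+C_b)/2$ on the interval $\{a+1,\dots,b\}$. It equals $(y^\pi+y^\rho)/2$, where $\rho$ reverses each interval. So the lemma holds at the vertices of $R$, and by convexity on all of $R$. □

**Theorem 4.1** *For every instance and every $k\geq1$,*

$$V_k\le\frac{2^k}{2^k-1}\,V^*.$$

*For every $k$ there is an instance with $V_k>(1+2^{-k-6})V^*$. Consequently, for $0<\varepsilon\le 1/2$, the worst-case number of orderings needed for regret at most $(1+\varepsilon)V^*$ is $\log_2(1/\varepsilon)+O(1)$.*

**Proof.** Let $y\in\mathcal P$ correspond to an optimal strategy. Applying Lemma 4.1 $k$ times gives orderings $\pi_1,\dots,\pi_k$ and a point $y'\in\mathcal P$ with

$$y=\sum_{j=1}^k2^{-j}y^{\pi_j}+2^{-k}y'.$$

Add $c_i/2$ to coordinate $i$, and drop the non-negative contribution of $y'$. We get $\sum_j2^{-j}h(\pi_j,i)\le V^*c_i$ for every $i$. Choosing $\pi_j$ with probability $2^{k-j}/(2^k-1)$ proves the upper bound.

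For the lower bound, take $m=k(k+5)$ and $\alpha_1,\dots,\alpha_m$ from Lemma 3.9. Begin with three operators of cost 1, and add $m$ pairs in turn. When adding pair $j$, let $A$ be the set of earlier operators, let $S$ be their total cost, and write $\alpha=\alpha_j$. Give the new operators $O$ and $O'$ the costs

$$a=\frac{(2-\alpha)S}{1-\alpha+\alpha^2},\qquad b=\frac{(1+\alpha)S}{1-\alpha+\alpha^2}.$$

Both costs lie in $[S,3S]$, and

$$S+a+(1-\alpha)b=2a,\qquad S+b+\alpha a=2b.\tag{6}$$

Consider the strategy that visits the first three operators in uniformly random order and then visits the pairs in turn, putting $O$ first in pair $j$ with probability $\alpha_j$. By (6), its expected regret is exactly 2 at every operator. Hence $V^*\le2$.

Let $\varepsilon=2^{-k-6}$, and suppose that a strategy using $k$ orderings has regret at most $2(1+\varepsilon)$. Fix a pair $j$, with notation as above. Under the strategy just described, the last sum in (5) is zero. Comparing the two strategies shows that, under the $k$-ordering strategy, the expectation of this sum is at most

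$$2\varepsilon\sum_{i\in A}c_i^2\le2\varepsilon S^2.$$

Since $a\ge S$, the members of $A$ that follow $O$ have expected total cost at most $2\varepsilon S$.

Let $\sigma_j$ be the probability that $O$ precedes $O'$. The expected cost paid when $O$ eliminates the tuple is at least the left side, and at most the right side, of

$$S-2\varepsilon S+a+(1-\sigma_j)b\le2(1+\varepsilon)a.$$

By (6), $(\alpha_j-\sigma_j)b\le2\varepsilon(S+a)\le8\varepsilon b$. The same argument for $O'$ gives $\sigma_j-\alpha_j\le8\varepsilon$.

Thus every $\alpha_j$ is within $2^{-k-3}$ of a subset sum of the $k$ probabilities, contradicting Lemma 3.9. It follows that $V_k>2(1+\varepsilon)\ge(1+\varepsilon)V^*$. □
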